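# The Price of Batching in Active Learning over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner is strongest when it sees each label before choosing the next query, but labels are usually ordered in batches. We determine how much accuracy this can cost when the unknown function lies in an arbitrary compact convex class, the target is linear, and labels carry Gaussian noise of level $\sigma$. Any sequential learner with $n$ labels can be replaced by a learner with batch size $b$ and $(1+\delta)n$ labels in expectation. Its $L_q$ error, for $2\le q\le\infty$, is larger by at most a factor of order $\min\{\sqrt b/\sigma,\ b\ln(e/\sigma)\}^{1-1/q}$, whatever the class and the number of labels. For real-valued targets the factor is also $O(1/\sigma)$. We give examples that match these bounds up to logarithms in $b/\sigma$. At constant noise, the worst-case price of batching is therefore about $b^{1/4}$ in $L_2$, about $b^{1/2}$ in the uniform norm, and a constant for a mean.

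## 1 Introduction

Active learning uses the labels collected so far to decide where to measure next. It can improve convergence rates in regression (Castro et al., 2005) and in numerical integration (Novak, 1992). These gains are usually analyzed for a *sequential* learner, which waits for every label. Annotation teams and laboratories work in parallel, so deployed systems request large batches instead (Citovsky et al., 2021).

How much accuracy can be lost in this way? For a single batch, this is the adaption problem for randomized algorithms (Novak, 1996). The general upper bounds for that problem concern exact measurements and, apart from uniform approximation, allow every linear functional as a measurement. Krieg et al. (2024) single out the restriction to function values as a central open question. Their bounds also grow polynomially with the total number $n$ of measurements. They leave open whether a learner that may adapt after every $b$ labels does any better in the worst case than one that never adapts.

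We answer the question for noisy function values and every batch size, up to logarithmic factors. Our contributions are the following.

1. We design a **data-collecting rule** that can be run in batches and a **data-processing rule** that turns its output into an exact sample of a sequential process. The number of extra rounds is linear in a relative entropy.
2. We prove that batching increases the minimax error by a factor that depends only on the batch size, the noise level and the norm of the loss. It does not depend on the class, its dimension or the number of labels.
3. We construct classes that attain this factor up to logarithms, for every number of rounds, for all $L_q$ losses with $q\ge2$, and for means.

## 2 Related Work

Heinrich (2023, 2024) showed that adaptivity can improve randomized algorithms for linear problems by a power of $n$, even on symmetric convex classes. Kunsch et al. (2023) and Kunsch and Wnuk (2024) obtained gaps of order $\sqrt n$ and $n$, up to logarithms, with arbitrary linear measurements. The closest general upper bounds are those of Krieg et al. (2024, 2026). For exact and unrestricted linear measurements on convex classes, they bound the gain by order $n$, and by order $\sqrt n$ for Hilbert targets. *Our bounds concern noisy values at an arbitrary set of admissible queries. They cover every number of rounds, and the factor does not grow with $n$.*

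With noisy labels, adaptivity does not improve the rate for Hölder regression (Castro et al., 2005), and it gains little in minimax sparse estimation with unrestricted measurement directions (Arias-Castro et al., 2013). Guarantees for batches are known under adaptive submodularity (Chen and Krause, 2013; Esfandiari et al., 2021) and for pool-based classification (Gentile et al., 2022). Desautels et al. (2014) fill a batch using hallucinated observations and control the loss by mutual information in Gaussian process optimization. *Beyond boundedness and compactness, our only structural assumption on the class is convexity.* Lower bounds for few rounds are known in property testing (Canonne and Gur, 2018) and sparse recovery (Kamath and Price, 2019). *Our lower bounds are matched by an upper bound for all such classes.*

Several ingredients come from other areas. Hiding one input among independent copies is the direct-sum method of information complexity (Chakrabarti et al., 2001). Rejection sampling up to a stopping frontier was used by Barak et al. (2013) to compress protocols. Drafting a path and checking it in parallel is the idea of speculative decoding (Leviathan et al., 2023), developed for whole sequences by Anari et al. (2025). Our weights are per-decision importance ratios (Precup et al., 2000). *The version needed here must be exact, work from noisy labels and waste only a small fraction of the batches, so we prove it in full.*

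## 3 Background

Let $\mathcal X$ be a measurable space of queries. Let $F$ be a nonempty convex set of measurable functions $\mathcal X\to[-1,1]$ that is compact in the uniform norm. Examples include Hölder balls on a cube and all closed convex subsets of $[-1,1]^{\mathcal X}$ for a finite pool $\mathcal X$.

The target is $Sf$, where $S$ is a continuous affine map from $F$ to a separable Banach space $Y$. Regression is the case $Sf=f$, and mean estimation is the case $Sf=\int f\,dP$. A query at $x$ returns $f(x)+\sigma\xi$, where $\sigma\in(0,1]$ is known and $\xi$ is a fresh standard Gaussian variable.

A learner with *batch size* $b$ works in rounds. In each round it chooses $b$ queries, with repetitions allowed, from its random seed and the labels of earlier rounds. After $N$ rounds it stops and outputs $\hat S$. All its decisions are measurable. Its *risk* is $\sup_{f\in F}\mathbb E_f\|\hat S-Sf\|$. We compare three infima of the risk:

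- $R_{\rm seq}(n)$ is taken over learners that make $n$ queries one at a time.
- $R_{\rm pass}(n)$ is taken over *passive* learners, which make one batch of $n$ queries.
- $R_b(r)$ is taken over learners with batch size $b$ and $\sup_f\mathbb E_fN\le r$.

The space $Y$ has *cotype* $q\in[2,\infty]$ with constant $C_Y$ if, for all $v_1,\dots,v_m\in Y$ and independent uniform signs $\varepsilon_j$,

$$\Big(\sum_j\|v_j\|^q\Big)^{1/q}\le C_Y\,\mathbb E\Big\|\sum_j\varepsilon_jv_j\Big\|.$$

Every normed space has cotype $\infty$ with constant $1$. By the Khintchine and Minkowski inequalities, $L_p$ has cotype $\max\{p,2\}$ with constant $\sqrt2$. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$ and set

$$\kappa=\min\Big\{\frac{\sqrt b}{\sigma},\ b\ln\frac e\sigma\Big\}\ge1 .$$

## 4 Batching a Sequential Learner

Fix positive integers $r$ and $b$, and put $n=rb$. Fix $\epsilon>R_{\rm seq}(n)$ and a sequential learner $A$ with risk at most $\epsilon$. We first build a batch learner for a finitely supported prior $\mu$ on $F$, and then remove the prior.

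The idea is to run $A$ on an average in which the unknown function is one of $m\ge2$ terms. One term has little influence on the queries, so they can be predicted in advance. Yet $A$ can estimate the average well only if its queries are informative about a typical term.

Draw $f_1,\dots,f_m$ independently from $\mu$ and let $g=\frac1m\sum_jf_j$. By convexity $g\in F$. We may therefore fix the seed of $A$ so that its expected error on this random input is at most $\epsilon$. Its queries are then functions $x_t=x_t(y_{<t})$ of its earlier answers. Generate these answers by

$$z_{j,t}=f_j(x_t)+\sigma\xi_{j,t},\qquad y_t=\frac1m\sum_{j=1}^m z_{j,t}+\sigma_0\,\xi_{0,t},\qquad \sigma_0^2=\sigma^2\Big(1-\frac1m\Big),\tag{1}$$

where all $\xi_{j,t}$ are independent standard Gaussians. The variables $y_t-g(x_t)$ are independent $\mathcal N(0,\sigma^2)$, so this is a valid run of $A$ on $g$.

The unknown function will play the role of $f_1$. Thus the $z_{1,t}$ are real labels and the $y_t$ are synthetic answers. Define the posteriors

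$$\mu_j(f)\ \propto\ \mu(f)\prod_{t=1}^n\varphi_\sigma\big(z_{j,t}-f(x_t)\big).$$

Note that $\mu_1$ is computable from the real labels and their query points.

**Lemma 1 (Accuracy).** *Let $Y$ have cotype $q$, and draw $f_1'$ from $\mu_1$. Then $\mathbb E\|Sf_1'-Sf_1\|\le2C_Y\,m^{1-1/q}\,\epsilon$.*

See Appendix A.1 for the proof. It remains to collect the labels $z_{1,t}$ in batches. Consider any process of the form

$$x_t=x_t(y_{<t}),\qquad z_t\sim\mathcal N(f(x_t),\sigma^2),\qquad y_t\sim p_t(\cdot\mid z_{\le t},y_{<t}),\qquad t=1,\dots,n,\tag{2}$$

where the $p_t$ are known positive densities that do not depend on $f$. A *draft rule* is a family of positive densities $d_t(\cdot\mid y_{<t})$. It ignores the labels, so it can generate many queries before any of them is answered. We measure its discrepancy along (2) by

$$K_f=\mathbb E_f\sum_{t=1}^n\mathrm{KL}(p_t\,\|\,d_t).$$

**Lemma 2 (Predictability).** *Given $f_1=f$, the sequence $(z_{1,t},y_t)_{t\le n}$ in (1) is a process of the form (2). It has a draft rule with*

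$$\mathbb E_{f\sim\mu}K_f\le n\min\Big\{\frac{2}{m^2\sigma^2},\ \frac{\ln(e/\sigma)}{m}\Big\}.$$

**Lemma 3 (Exact simulation).** *Fix a process (2), a draft rule and $\eta\in(0,1]$. There is a procedure with batch size $b$ that, for every $f$, outputs a path with exactly the law (2). Its number of rounds satisfies $N\ge r$ and*

$$\mathbb E_fN\le(1+\eta)^2\big(r+16\eta^{-3}K_f\big).$$

The procedure is described in Section 6, and the two lemmas are proved in Appendices A.2 and A.3. The following standard argument, proved in Appendix A.4, removes the prior.

**Lemma 4 (Minimax).** *Let $\mathcal L$ be a nonempty set of learners that is closed under finite random mixtures. Suppose its members make at most $n_0$ queries and have outputs in $S(F)$. Let $\ell=\|\hat S-Sf\|/\theta+\psi(N)$, where $\theta>0$ and $\psi$ is real-valued. Then*

$$\inf_{\mathcal L}\ \sup_{f\in F}\mathbb E_f\ell=\sup_\mu\ \inf_{\mathcal L}\mathbb E_\mu\ell ,$$

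*where $\mu$ ranges over finitely supported priors.*

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $Y$ have cotype $q$, let $\delta\in(0,1]$, and let $\epsilon>R_{\rm seq}(rb)$. Some learner with batch size $b$ has $N\ge r$ and satisfies, for every $f\in F$,*

$$\mathbb E_fN\le(1+\delta)r,\qquad \mathbb E_f\|\hat S-Sf\|\le C\delta^{-4}C_Y\,\kappa^{1-1/q}\,\epsilon .$$

*In particular, $R_b((1+\delta)r)\le C\delta^{-4}C_Y\,\kappa^{1-1/q}R_{\rm seq}(rb)$.*

*Proof.* Put $\eta=\delta/50$, $m=\lceil16\eta^{-4}\kappa\rceil$ and $\theta=8C_Ym^{1-1/q}\epsilon$. Consider the loss

$$\ell=\frac{\|\hat S-Sf\|}{\theta}+\frac{N-r}{\delta r}.$$

Given $\mu$, simulate the process of Lemma 2 by Lemma 3 and output $Sf_1'$.

Whichever term attains the minimum in $\kappa$, Lemma 2 gives $\mathbb E_\mu K_f\le\eta^4r/16$. Hence $\mathbb E_\mu N\le(1+\eta)^3r\le(1+\delta/12)r$. The simulation is exact, so Lemma 1 applies, and $\mathbb E_\mu\ell\le\frac14+\frac1{12}=\frac13$.

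Now stop the learner after $N_0=r+\lceil12r\operatorname{diam}S(F)/\theta\rceil$ rounds, and output a fixed element of $S(F)$ if it has not finished. This happens with probability at most $2r/N_0$, so the expected loss is still at most $1/2$. The number $N_0$ does not depend on $\mu$.

Apply Lemma 4 to the learners with batch size $b$, with $r\le N\le N_0$, and with outputs in $S(F)$. One of them has $\mathbb E_f\ell\le1$ for every $f$. Both terms of $\ell$ are nonnegative, so $\mathbb E_fN\le(1+\delta)r$ and $\mathbb E_f\|\hat S-Sf\|\le\theta$. Finally, $m\le32\eta^{-4}\kappa$. ∎

Markov's inequality, applied to $N-r$ and to the error, gives a version with a hard limit on the rounds.

**Corollary 1.** *In the setting of Theorem 1, some learner with at most $2r-1$ batches of size $b$ has error at most $C\delta^{-5}C_Y\kappa^{1-1/q}\epsilon$ with probability at least $1-2\delta$, for every $f\in F$. For $r=1$ this learner is passive.*

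Real-valued targets admit a further bound. For each prior, we choose a baseline $\bar f$, a sampling distribution matched to that baseline, and a weight function $w$. We then use the difference estimator (Cassel et al., 1976)

$$\hat S=S\bar f+\frac1n\sum_{i=1}^nw(x_i)\big(z_i-\bar f(x_i)\big).\tag{3}$$

**Theorem 2.** *If $Y=\mathbb R$, then $R_b(r)\le R_{\rm pass}(rb)\le\dfrac{17}{\sigma}R_{\rm seq}(rb)$.*

The proof, in Appendix A.5, adapts the duality behind affine minimax estimation (Donoho, 1994) to a sequential design.

## 5 Risk Comparison

We now show that both theorems are sharp up to logarithms. This remains true when the batch learner is given any fixed multiple of the budget.

**Theorem 3.** *For every $\Lambda\ge1$ there are constants $b_0$ and $C_\Lambda$ with the following property. For all integers $r\ge1$ and $b\ge b_0$, and all $\sigma\in(0,1]$, there are a finite set $\mathcal X$ and a convex polytope $F\subseteq[-1,1]^{\mathcal X}$ such that:*

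*(a) For some $\mathcal X_1\subseteq\mathcal X$ and every $q\in[2,\infty]$, the regression target $Sf=f|_{\mathcal X_1}\in\ell_q$ satisfies*

$$R_b(\Lambda r)\ge\frac1{32},\qquad R_{\rm seq}(rb)\le C_\Lambda\Big(\frac{\ln^2b}{\min\{\sqrt b/\sigma,\ b\}}\Big)^{1-1/q}.$$

*(b) A multiple of the mean of $f$ over some $\mathcal X_2\subseteq\mathcal X$ is a target with*

$$R_b(\Lambda r)\ge\frac1{32},\qquad R_{\rm seq}(rb)\le C_\Lambda\max\{\sigma,\ b^{-1/2}\}\ln b .$$

Appendix A.6 contains the proof. The class consists of mixtures of atoms, each carrying a long key that can be found only by search. A batch learner lacks the rounds to find even one key. A sequential learner has enough rounds, and enough labels to find all heavy keys at once.

Define the *price of batching* as the supremum of $R_b(2r)/R_{\rm seq}(rb)$ over $r$, over classes, and over targets of a given kind with $R_{\rm seq}(rb)>0$. Theorems 1–3 give the following bounds.

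**Corollary 2.** *For all sufficiently large $b$ and all $\sigma\in(0,1]$, the price of batching obeys these bounds, up to absolute constants.*

| Target space | Lower bound | Upper bound |
|---|---|---|
| $\mathbb R$ | $\min\{1/\sigma,\sqrt b\}/\ln b$ | $\min\{1/\sigma,\sqrt{b\ln(e/\sigma)}\}$ |
| $L_q$, $2\le q\le\infty$ | $\big(\min\{\sqrt b/\sigma,b\}/\ln^2b\big)^{1-1/q}$ | $\min\{\sqrt b/\sigma,\ b\ln(e/\sigma)\}^{1-1/q}$ |

For $L_2$ loss, the price changes form at $\sigma=b^{-1/2}$. Ignoring logarithms, it is $b^{1/4}\sigma^{-1/2}$ above that noise level and $b^{1/2}$ below it. At fixed noise, batches of size $n^\beta$ lower the exponent of the $L_2$ convergence rate by at most $\beta/4$.

## 6 Simulating a Sequential Process in Batches

This section gives the procedure of Lemma 3, which builds the path one segment at a time. Suppose the path is fixed through time $s<n$, and let $s'=\min\{s+b,n\}$. Along a continuation, define $L_s=1$ and

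$$L_t=L_{t-1}\frac{p_t(y_t)}{d_t(y_t)},\qquad E_t=\Big\{y:\ L_{t-1}\frac{p_t(y)}{d_t(y)}>1+\eta\Big\},\qquad e_t=p_t(E_t).$$

Here $p_t(E)=\int_Ep_t(y)\,dy$. Define the stopping sets

$$B_t=\begin{cases}\mathbb R&\text{if }t=s'\text{ or }e_{s+1}+\dots+e_t>\eta,\\ E_t&\text{otherwise.}\end{cases}$$

The segment ends at $\tau=\min\{t>s:y_t\in B_t\}$. The quantities $E_t$, $e_t$ and $B_t$ depend on $z_t$ and the earlier path, but not on $y_t$.

> **Algorithm 1: Exact batch simulation**
>
> Set $s=0$. While $s<n$, perform the following round.
>
> 1. Draw $y_{s+1},\dots,y_{s'}$ from the draft rule. This determines $x_{s+1},\dots,x_{s'}$.
> 2. Query these points in one batch, padded if necessary, to obtain $z_{s+1},\dots,z_{s'}$.
> 3. Compute $\tau$ along this path and set $w_t=L_{t-1}\,p_t(B_t)$ for $s<t\le\tau$.
> 4. Select the index $t$ with probability $w_t/(1+\eta)^2$. With the remaining probability, discard the round.
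> 5. If $t$ was selected, keep the path through $z_t$, redraw $y_t$ from $p_t$ conditioned on $B_t$, and set $s=t$.

Checking a whole segment is important for the exponent. Coupling $p_t$ with $d_t$ one step at a time would give a bound of order $\sqrt{nK_f}$ on the extra rounds. At constant noise, that bound would require $m$ of order $b$, where order $\sqrt b$ suffices here.

## 7 Conclusion

We determined the worst-case cost of batching for linear targets on convex classes with noisy labels, up to logarithms in $b/\sigma$. Averaging makes the queries of a sequential learner predictable (Lemma 2) while keeping them informative (Lemma 1), and predictable queries can be made in batches (Lemma 3). The resulting bounds (Theorems 1 and 2) are nearly attained for every number of rounds (Theorem 3).

The results have limits. The batch learner comes from a minimax argument and need not be computationally efficient. The bound on expected error uses an expected number of rounds, while the bound with a hard limit holds in probability. The upper bounds require $\sigma>0$, and we have not shown that the factor $\ln(e/\sigma)$ is necessary. The price of batching for exact labels is not determined here.

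## A Proofs

### A.1 Proof of Lemma 1

Write $\bar z_i=\frac1m\sum_jz_{j,i}$. In (1), the joint density of the functions and of all labels and answers through time $t$ is

$$\prod_{j=1}^m\Big[\mu(f_j)\prod_{i\le t}\varphi_\sigma\big(z_{j,i}-f_j(x_i)\big)\Big]\ \prod_{i\le t}\varphi_{\sigma_0}(y_i-\bar z_i).\tag{4}$$

The queries are functions of $y$. Taking $t=n$ therefore shows that, given all of $(y,z)$, the functions $f_j$ are independent with laws $\mu_j$.

Draw conditionally independent copies $f_j'\sim\mu_j$. Let $g'$ be their average and put $\Delta_j=Sf_j-Sf_j'$. The pairs $(g,y)$ and $(g',y)$ have the same law, and the output of $A$ is a function of $y$. Since $S$ is affine, the triangle inequality gives

$$\mathbb E\Big\|\sum_j\Delta_j\Big\|=m\,\mathbb E\|Sg-Sg'\|\le2m\epsilon .$$

Given $(y,z)$, the $\Delta_j$ are independent and symmetric, so multiplying them by independent signs does not change their joint law. The experiment is also symmetric in $j$. Hölder's inequality and cotype now yield

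$$\mathbb E\|\Delta_1\|=\frac1m\mathbb E\sum_j\|\Delta_j\|\le m^{-1/q}\,\mathbb E\Big(\sum_j\|\Delta_j\|^q\Big)^{1/q}\le C_Ym^{-1/q}\,\mathbb E\Big\|\sum_j\Delta_j\Big\|\le2C_Ym^{1-1/q}\epsilon.\qquad∎$$

### A.2 Proof of Lemma 2

In (4), sum over $f_2,\dots,f_m$ and integrate over their labels. The result is

$$\mu(f_1)\prod_{i\le t}\varphi_\sigma\big(z_{1,i}-f_1(x_i)\big)\cdot G_t(z_{1,\le t},y_{\le t}),$$

where $G_t$ is positive and does not involve $f_1$. Moreover, $G_0=1$ and $\int G_t\,dy_t=G_{t-1}$. So the process has the form (2) with $p_t=G_t/G_{t-1}$. This is also the conditional density of $y_t$ given $(z_{1,\le t},y_{<t})$.

Let $d_t$ be the conditional density of $y_t$ given $y_{<t}$ in (1). Put $U_j=(f_j,\xi_{j,1},\dots,\xi_{j,n})$. The variables $U_1,\dots,U_m$ are independent, and $z_{j,\le t}$ is a function of $(U_j,y_{<t})$. Writing $I$ for mutual information, we obtain

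$$\mathbb E_\mu K_f=\sum_tI(z_{1,\le t};y_t\mid y_{<t})\le\sum_tI(U_1;y_t\mid y_{<t})=I(U_1;y).$$

We bound this in two ways. Both use the capacity bound $\frac12\ln(1+P/\sigma_0^2)$ for a Gaussian channel whose input has second moment at most $P$. Note that $\mathbb Ez_{1,t}^2\le2$, $\mathbb E\bar z_t^2\le2$ and $\sigma_0^2\ge\sigma^2/2$.

First, given $U_2,\dots,U_m$ and $y_{<t}$, the only unknown part of the channel input is $z_{1,t}/m$. By independence and the chain rule,

$$I(U_1;y)\le I(U_1;y\mid U_2,\dots,U_m)\le\frac n2\ln\Big(1+\frac{2}{m^2\sigma_0^2}\Big)\le\frac{2n}{m^2\sigma^2}.$$

Second, mutual information is superadditive over independent inputs. By symmetry,

$$m\,I(U_1;y)\le I(U_1,\dots,U_m;y)\le\frac n2\ln\Big(1+\frac2{\sigma_0^2}\Big)\le\frac n2\ln\frac5{\sigma^2}\le n\ln\frac e\sigma.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $f$ and a path through time $s$.

**The selection probabilities are valid.** For $t\le\tau$ we have $L_{t-1}\le1+\eta$. For $t<\tau$ we have $B_t=E_t$, and also $\sum_{s<t<\tau}e_t\le\eta$. Hence $\sum_tw_t\le(1+\eta)(\eta+1)$.

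**The law is exact.** Consider a continuation $(z_i,y_i)_{s<i\le t}$ with $y_i\notin B_i$ for $i<t$ and $y_t\in B_t$. Write $\phi_i=\varphi_\sigma(z_i-f(x_i))$. The event $\{\tau\ge t\}$ and the weight $w_t$ depend on the draft only through its part ending at $z_t$. So one round returns this continuation with density

$$\Big(\prod_{s<i<t}\phi_i\,d_i(y_i)\Big)\phi_t\cdot\frac{L_{t-1}\,p_t(B_t)}{(1+\eta)^2}\cdot\frac{p_t(y_t)}{p_t(B_t)}=\frac1{(1+\eta)^2}\prod_{s<i\le t}\phi_i\,p_i(y_i).$$

The last product is the density of process (2) stopped at $\tau$. Thus a round succeeds with probability exactly $(1+\eta)^{-2}$, and a successful round returns a segment with the correct law. Concatenating the segments gives the law (2). Each segment takes $(1+\eta)^2$ rounds on average.

**Few segments end early.** Assume $K_f<\infty$, since otherwise the bound on $\mathbb E_fN$ is trivial. In this paragraph, probabilities refer to process (2) given the path through time $s$. Let $\beta=\mathbb P(L_\tau>1+\eta)$. Among the times $t\le\tau$, only $t=\tau$ can have $L_t>1+\eta$. Therefore

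$$\mathbb E\sum_{s<t\le\tau}e_t=\mathbb E\sum_{s<t\le\tau}\mathbf 1\{L_t>1+\eta\}=\beta .$$

If $\tau<s'$, then either $L_\tau>1+\eta$ or $\sum_{s<t\le\tau}e_t>\eta$. Markov's inequality gives $\mathbb P(\tau<s')\le\beta+\beta/\eta\le2\beta/\eta$.

The process $1/L_t$ is a martingale, so $\mathbb E[1/L_\tau]=1$. The function $\ln v+1/v-1$ is nonnegative. For $v\ge1+\eta$ it is at least $\int_0^\eta u(1+u)^{-2}du\ge\eta^2/8$. Consequently,

$$\mathbb E\sum_{s<t\le\tau}\mathrm{KL}(p_t\|d_t)=\mathbb E\Big[\ln L_\tau+\frac1{L_\tau}-1\Big]\ge\frac{\eta^2\beta}8\ge\frac{\eta^3}{16}\,\mathbb P(\tau<s').$$

**Counting rounds.** The segments partition the path. Summing the last inequality shows that the expected number of segments with $\tau<s'$ is at most $16\eta^{-3}K_f$. Every other segment has length $b$ or is the final one, so there are at most $r$ of those. This proves the bound on $\mathbb E_fN$. No segment is longer than $b$, so $N\ge r$. ∎

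### A.4 Proof of Lemma 4

The inequality "$\ge$" is immediate. For the converse, fix $\zeta>0$. For any learner in $\mathcal L$, the laws of its seed and labels under $f$ and $f'$ have relative entropy at most $n_0\|f-f'\|_\infty^2/(2\sigma^2)$. The loss is uniformly bounded, and $S$ is uniformly continuous. By Pinsker's inequality, the functions $f\mapsto\mathbb E_f\ell$ are uniformly equicontinuous over $\mathcal L$.

By compactness there is a finite $F_0\subseteq F$ such that $\sup_F\mathbb E_f\ell\le\max_{F_0}\mathbb E_f\ell+\zeta$ for every learner in $\mathcal L$. The vectors $(\mathbb E_f\ell)_{f\in F_0}$ form a bounded convex set. The finite-dimensional minimax theorem gives

$$\inf_{\mathcal L}\max_{F_0}\mathbb E_f\ell=\max_{\mu\text{ on }F_0}\inf_{\mathcal L}\mathbb E_\mu\ell .$$

Letting $\zeta\to0$ completes the proof. ∎

### A.5 Proof of Theorem 2

A passive design of $n=rb$ queries can be split into $r$ batches, which gives the first inequality.

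For the second, let $A$ be a sequential learner with risk at most $\epsilon$. Fix a finitely supported prior $\mu$ with mean $\bar f\in F$. Let $\pi$ be the law of a uniformly chosen query of $A$ when the true function is $\bar f$. Define

$$\rho(f)=\frac{\sqrt n}{\sigma}\|f-\bar f\|_{L_2(\pi)}.$$

By the chain rule, the relative entropy of the run under $\bar f$ with respect to the run under $f$ is $\rho(f)^2/2$. If $\rho(f)\le1$, the two runs are within total variation distance $1/2$. Adding the two expected errors then gives $2\epsilon\ge\frac12|Sf-S\bar f|$. For general $f\in F$, apply this to $\bar f+(f-\bar f)/\max\{1,\rho(f)\}\in F$ to obtain

$$Sf-S\bar f\le4\epsilon\,(1+\rho(f)).\tag{5}$$

Let $f$ range over the convex hull of the support of $\mu$. Let $w$ range over the ball of radius $4\epsilon\sqrt n/\sigma$ in the finite-dimensional subspace of $L_2(\pi)$ spanned by the functions $f-\bar f$. Put

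$$h(f,w)=Sf-S\bar f-\langle w,f-\bar f\rangle_{L_2(\pi)}.$$

Inequality (5) says that $\max_f\min_wh\le4\epsilon$. Since $h$ is affine in each argument, the minimax theorem gives one $w$ with $h(f,w)\le4\epsilon$ for all these $f$. Also $\mathbb E_\mu h(f,w)=0$, so $\mathbb E_\mu|h(f,w)|\le8\epsilon$.

Draw $x_1,\dots,x_n$ independently from $\pi$ and use the estimator (3). Given $f$, its bias is $-h(f,w)$ and its variance is at most

$$\frac{(4+\sigma^2)\|w\|_{L_2(\pi)}^2}{n}\le\frac{80\epsilon^2}{\sigma^2}.$$

Its expected error under $\mu$ is thus at most $8\epsilon+9\epsilon/\sigma\le17\epsilon/\sigma$. Clipping to the interval $S(F)$ does not increase the error. Apply Lemma 4 to passive learners and let $\epsilon\downarrow R_{\rm seq}(n)$. ∎

### A.6 Proof of Theorem 3

Let $c\in(0,1]$ be a small constant depending only on $\Lambda$, to be fixed below. Put $n=rb$ and

$$k=\Big\lfloor\frac{c\min\{\sqrt b/\sigma,\ b\}}{\ln^2b}\Big\rfloor,\qquad T=\lceil16\Lambda r\rceil,\qquad D=\lceil4T\log_2(2b)\rceil+3,\qquad\gamma=\frac1{5\sqrt{bT}}.$$

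Take $b_0\ge8$ large enough that $2\le k\le b$. Then $\gamma^2\le1/k$.

**The atoms.** An atom is a triple $a=(u,s,j)$, with a key $u\in\{0,\dots,2^D-1\}$, a sign $s\in\{\pm1\}$ and an index $j\in\{1,\dots,W\}$. Each atom has a mask $c_a\in\{\pm1\}^W$. We require three properties.

1. The number $\vartheta(a)=\frac1{\gamma W}\sum_\alpha c_a(\alpha)$ is within $1/k$ of the sign of $a$.
2. For distinct atoms, $\frac1W\sum_\alpha c_a(\alpha)c_{a'}(\alpha)\le2/k$.
3. Fix $(u,s)$, at most $bT$ coordinates, and a pattern of signs on them. The fraction of indices $j$ whose mask shows this pattern is at least half its probability under independent signs of mean $\gamma s$.

Such masks exist for large $W$. Indeed, draw all entries independently, with mean $\gamma s$ for an atom of sign $s$. With the other parameters fixed, there are polynomially many constraints in $W$. By Hoeffding's inequality, each fails with probability exponentially small in $W$.

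**The class.** The finite set $\mathcal X$ indexes the following functions $x(a)$ of an atom. Here $V$ is any set of at most $k$ keys.

- *Step queries:* $x(a)=\phi(u)$, where $\phi$ takes values in $\{-1,0,1\}$ and has at most $3k$ jumps.
- *Sign queries:* $x(a)=s\,\mathbf 1\{u\in V\}$.
- *Mask queries:* $x(a)=c_a(\alpha)\,\mathbf 1\{u\notin V\}$, for $\alpha\in\{1,\dots,W\}$.

Let $F$ consist of the functions $f_\nu(x)=\sum_a\nu(a)x(a)$, where $\nu$ is a probability distribution on atoms. Write $\bar\nu$ for the distribution of the key under $\nu$.

For (a), let $\mathcal X_1$ consist of the step queries $\mathbf 1\{u=v\}$, so that $Sf_\nu=\bar\nu$. For (b), let $\mathcal X_2$ consist of the mask queries with $V=\emptyset$. The target is $1/\gamma$ times the mean over $\mathcal X_2$, so that $Sf_\nu=\sum_a\nu(a)\vartheta(a)$.

**Batch learners fail.** Let $\nu$ be the point mass at a uniformly random atom. Take a learner with at most $\Lambda r$ rounds in expectation and stop it after $T$ rounds. This changes its output with probability at most $1/16$.

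Convert the output into a guess. In (a), guess the key with the largest output coordinate. In (b), guess the sign of the output. In either case, a wrong guess implies an error of at least $1/2$.

Consider first an ideal experiment in which $u$ and $s$ are independent and uniform, and the mask has independent entries of mean $\gamma s$, independently of $u$. Fix the seed, the noise, the sign and the mask. The queries of one round split the keys into at most $3kb+1$ intervals, on each of which all their labels are constant. So there are at most $J=(3kb+1)^T$ possible runs as $u$ varies.

Say that a run *names* a key if the key belongs to one of its sets $V$ or is its final guess. Each run names at most $kbT+1\le J$ keys. The true key is therefore named with probability at most

$$J^22^{-D}\le(2b)^{4T}2^{-D}\le1/8.$$

In particular, the guess in (a) is wrong with probability at least $7/8$.

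For (b), modify the ideal experiment so that sign queries return only noise. The two experiments agree unless the true key is named. In the modified experiment, the run depends on $s$ only through at most $bT$ mask entries. Each contributes relative entropy $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ between the two values of $s$. The total variation distance is thus at most $\sqrt{3\gamma^2bT/2}\le1/4$. The guess is wrong with probability at least $3/8$ in the modified experiment, and hence at least $1/4$ in the ideal one.

Now return to the actual masks. With $u$, $s$, the seed and the noise fixed, the stopped learner is a decision tree that reads at most $bT$ mask entries. By property 3, each leaf has at least half its ideal probability. In both (a) and (b), the original learner therefore has error at least $1/2$ with probability at least $\frac18-\frac1{16}$. This proves $R_b(\Lambda r)\ge1/32$.

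**Estimating the distribution function.** Now let $\nu$ be arbitrary and put $H(v)=\sum_{u<v}\bar\nu(u)$. The following subroutine estimates $H$ at any $3k$ thresholds. It combines Hadamard weighing (Hotelling, 1944) with dyadic prefix sums (Dwork et al., 2010).

The thresholds cut the keys into consecutive cells. Add empty cells to obtain $2^h\le8k$ of them. Let $M$ be the least multiple of $2^h$ with $M\ge12k^2\sigma^2(h+1)$. For each level $i=0,\dots,h$, group the cells into $2^i$ dyadic blocks. Each row of a Hadamard matrix of order $2^i$ defines a step query on these blocks. Ask each such query $M/2^i$ times and invert the matrix. This estimates every block mass with centered Gaussian error of variance $\sigma^2/M$, independently across levels.

A prefix of cells is a disjoint union of at most one block per level. So each requested value of $H$ is estimated with centered Gaussian error of variance at most $1/(12k^2)$. The number of queries is

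$$(h+1)M=O(k\ln k+k^2\sigma^2\ln^2k)=O(cb/\ln b).$$

Since $D=O(\Lambda r\ln b)$, we can fix $c$ so that $9D$ calls use at most $n/2$ queries.

**Finding the heavy keys.** We run $k$ copies of the backtracking search of Feige et al. (1994). Take the binary tree of dyadic intervals of keys, and attach to each leaf an infinite chain of copies of that leaf. Start $k$ walkers at the root.

In one step, walker $i$ at an interval $[v,v')$ tests whether $\hat H(v)<i/k\le\hat H(v')$. If the test fails, it moves to the parent, or stays if it is at the root. If the test passes, it moves down. At a branching node it chooses the child by comparing $i/k$ with the estimate at the midpoint. One call of the subroutine serves all walkers. After $8D$ steps, let $V$ be the set of keys whose leaf or chain holds a walker.

Call a key $u$ *heavy* if $\bar\nu(u)\ge3/k$. For such a key, $i=\lceil kH(u)\rceil+1$ satisfies $H(u)\le(i-1)/k$ and $H(u+1)\ge(i+1)/k$. Every value of $H$ is thus at distance at least $1/k$ from $i/k$. By Chebyshev's inequality, all comparisons of walker $i$ in a step are correct with conditional probability at least $3/4$.

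Consider the infinite ray from the root through $u$. Let $\Phi$ be the depth of the point of this ray nearest to the walker, minus the walker's distance from that point. A correct step increases $\Phi$ by one, and any step decreases it by at most one. If at least $9/16$ of the steps are correct, then $\Phi\ge D$ at the end, so $u\in V$. By the Azuma–Hoeffding inequality, this fails with probability at most $e^{-D/2}$. Hence $V$ contains all heavy keys except with probability at most $ke^{-D/2}\le k^{-2}$.

**The regression target.** Call the subroutine $D$ more times with the thresholds $v$ and $v+1$ for $v\in V$, and average the results. This estimates each $\bar\nu(v)$, $v\in V$, with centered Gaussian error of variance at most $1/(3k^2D)$. Since $D\ge\ln(2k)$, the expected largest error is at most $1/k$. Output these estimates on $V$ and zero elsewhere.

The expected $\ell_q$ error on $V$ is at most $k^{1/q-1}$. If the search succeeded, the omitted vector has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $3/k$. Otherwise its $\ell_q$ norm is at most $1$. The risk is therefore at most

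$$k^{1/q-1}+(3/k)^{1-1/q}+k^{-2}\le5k^{-(1-1/q)},$$

which proves (a).

**The mean.** After the search, make one sign query with the set $V$. Also make $\lceil n/4\rceil$ mask queries with the set $V$ and independent uniform coordinates $\alpha$. This stays within $n$ queries. Output the sign label plus $1/\gamma$ times the average mask label. Given $V$, the expectation of the output is

$$\sum_{a:\,u\in V}\nu(a)\,s+\sum_{a:\,u\notin V}\nu(a)\,\vartheta(a),$$

which is within $1/k$ of the target by property 1.

If the search succeeded, property 2 bounds the second moment of a mask label by

$$\sigma^2+\sum_{a:\,u\notin V}\nu(a)^2+\frac2k\le\sigma^2+\frac5k.$$

Otherwise this second moment is at most $2$, and that case has probability at most $k^{-2}$. Since $\gamma^2n/4\ge1/(1700\Lambda)$, the mean squared error is $O(\Lambda(\sigma^2+1/k))$. Finally,

$$\frac1k\le\frac{2\ln^2b}{c}\max\Big\{\frac{\sigma}{\sqrt b},\frac1b\Big\}\le\frac{2\ln^2b}{c}\max\Big\{\sigma^2,\frac1b\Big\},$$

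which proves (b). ∎
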